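# Gradient Descent with Weight Decay is Bayes-Optimal for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrices are usually completed by running gradient descent on a factorized least-squares objective. Existing guarantees for this method need many more observations than the matrix has parameters, which leaves open whether local search wastes data. We prove that it wastes none in the standard random model. Let $M=ZZ^\top$, where $Z$ is a $d\times r$ Gaussian matrix and the rank grows with $d$. At every fixed ratio of observations to parameters and every positive noise level, gradient descent with a spectral start and decreasing weight decay asymptotically attains the smallest mean squared error of *any* estimator. We give this error in closed form. Without noise, the relative error tends to zero from $(1+\varepsilon)dr$ entries. A projected variant achieves the same from a random start. The proof shows that gradient methods see a deterministic quartic function on a Hilbert space, and that this function has an explicit decomposition into squares.

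## 1 Introduction

In matrix completion we see noisy values $Y_{ij}$ of a rank-$r$ matrix $M\in\mathbb R^{d\times d}$ on a random set $\Omega$ of density $p$, and we want to estimate all of $M$. When $M$ is positive semidefinite, the standard method applies gradient descent over $X\in\mathbb R^{d\times r}$ to

$$f_\lambda(X)=\frac1{4pd}\sum_{(i,j)\in\Omega}\big[Y_{ij}-(XX^\top)_{ij}\big]^2+\frac\lambda2\|X\|_F^2 .\tag{1.1}$$

The parameter $\lambda$ is the weight decay.

Ge, Lee and Ma [12] explained why non-convexity need not be an obstacle. With a penalty on large rows and $d\cdot\mathrm{poly}(r,\log d)$ noiseless observations, every local minimum of the factorized objective is global. That result and its successors concern data so plentiful that the sampled objective is a small perturbation of the fully observed one.

When the number of observations is comparable to the number of parameters, about $dr$, this picture fails, because the iterates overfit the observed entries substantially. Does local search then lose accuracy compared with an estimator that has unlimited computing time? We show that for Gaussian factors it loses nothing, not even a constant factor.

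### 1.1 Main results

**Assumption 1.** $M=ZZ^\top$, where $Z\in\mathbb R^{d\times r}$ has independent $N(0,1)$ entries. Each pair $i\ne j$ is placed in $\Omega$, in both orientations, independently with probability $p=\alpha r/d$. On $\Omega$ we observe
$$Y_{ij}=M_{ij}+\sigma\sqrt r\,w_{ij},$$
where the $w_{ij}=w_{ji}$ are independent $N(0,1)$ variables. The numbers $\alpha>0$ and $\sigma\ge0$ are fixed, and $d\to\infty$ with
$$\min(r,d/r)\ge\exp\big((\log\log d)^2\big).$$

We see about $\alpha dr/2$ distinct entries, so $\alpha=2$ corresponds to one observation per parameter. The number $\sigma$ is the size of the noise relative to a typical entry. Define
$$\operatorname{err}(\widehat M)=\frac{\|\widehat M-M\|_F^2}{d^2r},\qquad 
q_*=\max\left\{0,\ \frac{\alpha-\sqrt{(\alpha-2)^2+4\sigma^2}}2\right\}.$$
The zero estimate has error tending to $1$. Also, $q_*>0$ exactly when $\alpha>1+\sigma^2$.

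**Theorem 1.1 (Informal).** *Suppose $q_*>0$ and $(\alpha,\sigma)\neq(2,0)$. Start gradient descent on (1.1) at the top $r$ eigenvectors of the observed matrix, scaled down, and lower $\lambda$ along an explicit schedule. After $O(\log(1/\varepsilon))$ steps of constant size, with high probability, $\operatorname{err}(XX^\top)$ is within $\varepsilon$ of $1-q_*^2$. Projected gradient descent achieves the same from a random start, with $\log^2d$ additional steps.*

The precise version is Theorem 4.4. No method can improve on it.

**Theorem 1.2.** *For all $\alpha>0$ and $\sigma>0$, the infimum of $\mathbb E\operatorname{err}(\widehat M)$ over all estimators converges to $1-q_*^2$.*

So this model has no gap between what is statistically possible and what local search achieves. When $\sigma=0$ and $\alpha>2$, we have $q_*=1$. Gradient descent then reaches arbitrarily small relative error from any fixed factor more than $dr$ entries.

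Our results use the Gaussian model for $Z$, and the schedule depends on $\alpha$ and $\sigma$. They concern mean squared error after a bounded number of steps. We do not claim exact recovery, or that every local minimum of (1.1) is good.

### 1.2 Related Work

**Matrix completion.** The convex approach of Candès and Recht [5] is now known to recover every $\mu$-incoherent matrix from the optimal order of $\mu rd\log d$ entries [13, 25]. Non-convex algorithms reach or nearly reach the same order [4, 14]. These results cover more matrices than ours and give exact recovery, but they do not apply at a bounded number of observations per parameter. In that regime, spectral methods have error bounds up to constants [18], and detection thresholds have been studied at bounded rank [3]. Chen, Fan, Ma and Yan [8] obtained the sharp constant in the error when the oversampling and the signal-to-noise ratio are large. For comparison, with Gaussian linear measurements of a square low-rank matrix, nuclear norm minimization needs three measurements per parameter [10].

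**Non-convex optimization.** The landscape theorem of [12] was extended and sharpened in [6, 11]. Ma, Wang, Chi and Chen [21] analyzed plain gradient descent from a spectral start. All of these need $|\Omega|/(dr)\to\infty$. Lowering a regularization parameter gradually is common practice; see for example [22]. Kamali and Urbani [17] studied gradient descent for Gaussian quadratic measurements using dynamical mean-field theory.

**Bayes-optimal estimation.** The optimal error is known for fixed-rank matrices that are fully observed in strong Gaussian noise [20]. Kabashima, Krzakala, Mézard, Sakata and Zdeborová [16] derived non-rigorous replica equations for matrix factorization and completion. Our equation for $q_*$ is a symmetric, low-rank analogue of theirs.

Several of our tools have precedents. Expansions of iterative algorithms in trees appear in [2, 15]. Imitating a spectral start by an iteration that begins from the signal follows [23]. Leaving out rows to control eigenvectors follows [1, 21]. The lower bound is an area argument in the style of [9].

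## 2 Preliminaries

### 2.1 Notations

Put $D=pd=\alpha r$ and $\gamma=1/\alpha$. We view $\Omega$ as a graph, and $\partial i$ is the set of neighbors of $i$. The map $P_\Omega$ sets entries outside $\Omega$ to zero, and $A=P_\Omega(Y)/D$.

For a matrix, $\|X\|$ is the spectral norm, $X_i$ is row $i$, and $X_S$ consists of the rows in $S$. We write $|\cdot|$ for Euclidean and Hilbert space norms. Let $\operatorname{pol}(X)=X(X^\top X/d)^{-1/2}$. Constants $c,C>0$ do not depend on $d$ or $r$.

A *vertex field* is a $d\times r$ matrix. An *edge field* is a $d\times d$ matrix supported on $\Omega$, not necessarily symmetric. Their inner products are normalized:
$$\langle X,X'\rangle=\frac{\operatorname{tr}X^\top X'}{dr},\qquad\langle e,e'\rangle=\frac{\operatorname{tr}e^\top e'}{dD}.$$
Define two bilinear operations by
$$\mathsf b(X,X')=\frac{P_\Omega(XX'^\top)}{\sqrt r},\qquad \mathsf c(e,X)=\frac{\sqrt r}D\,eX .$$
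They satisfy
$$\langle e,\mathsf b(X,X')\rangle=\langle\mathsf c(e,X'),X\rangle,\qquad \mathsf b(X,X')^\top=\mathsf b(X',X).\tag{2.1}$$
With $y=\mathsf b(Z,Z)+\sigma w$, we have $AX=\mathsf c(y,X)$ and
$$\nabla f_\lambda(X)=\mathsf c(\mathsf b(X,X)-y,X)+\lambda X.\tag{2.2}$$

### 2.2 Concentration inequalities

**Theorem 2.1 (Pisier [24]).** *Let $g,g'$ be independent standard Gaussian vectors. Let $F$ be a smooth vector-valued map of polynomial growth with $\mathbb EF(g)=0$, and let $J_F$ be its Jacobian. For every seminorm $\mathcal N$ and $\ell\ge1$,*
$$\|\mathcal N(F(g))\|_{L^\ell}\le\tfrac\pi2\|\mathcal N(J_F(g)g')\|_{L^\ell}.$$

Given $g$, the covariance of $J_F(g)g'$ is at most $\|J_F(g)\|^2I$. So if $\Gamma$ is standard Gaussian in the target space,
$$\|\mathcal N(F)\|_{L^\ell}\le\tfrac\pi2\,\big\|\|J_F\|\big\|_{L^\ell}\,\|\mathcal N(\Gamma)\|_{L^\ell}.\tag{2.3}$$

**Theorem 2.2 (Matrix Rosenthal inequality, see [7]).** *Let $S_i$ be independent centered matrices with dimensions at most $d$. Put $v=\max(\|\sum\mathbb ES_iS_i^\top\|,\|\sum\mathbb ES_i^\top S_i\|)$. For $\ell\ge2\log d$,*
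$$\big\|\|\textstyle\sum S_i\|\big\|_{L^\ell}\le C\ell\Big(\sqrt v+\big\|\max_i\|S_i\|\big\|_{L^\ell}\Big).$$

**Theorem 2.3 ([19, Section 4]).** *Let $H$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, centered and bounded by $B$. Suppose the variances in each row sum to at most $v$. For $\varepsilon\in(0,1)$ and $t>0$,*
$$\mathbb P\big(\|H\|\ge2(1+\varepsilon)\sqrt v+t\big)\le d\exp(-c_\varepsilon t^2/B^2).$$

## 3 Proof Strategy: a landscape with no randomness

The proof in [12] compares the sampled objective with the fully observed one. We compare it with a different deterministic function, one that retains the effect of overfitting.

Define formal *words* recursively.

- A vertex word is either $z$, or a pair $e\otimes a$ of an edge word and a vertex word.
- An edge word is either $w$, or a pair $a\otimes b$ of vertex words.

Let $\mathcal V$ and $\mathcal E$ be the real Hilbert spaces with these words as orthonormal bases. Thus
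$$\mathcal V=\mathbb Rz\oplus(\mathcal E\otimes\mathcal V),\qquad\mathcal E=\mathbb Rw\oplus(\mathcal V\otimes\mathcal V).$$
Set $w^\top=w$ and $(a\otimes b)^\top=b\otimes a$. For $x\in\mathcal V$ and $e\in\mathcal E$, let $\hat x$ and $\hat e$ be their components in the tensor products. We also view a tensor as an operator on $\mathcal V$, by $(e\otimes a)x=\langle a,x\rangle e$. Define
$$\mathsf b(x,x')=x\otimes x'+\sqrt\gamma\,\big(\hat xx'+(\hat x'x)^\top\big),\tag{3.1}$$
$$\mathsf c(e,x)=\hat ex+\sqrt\gamma\,\big(e\otimes x+\hat x^*e^\top\big).\tag{3.2}$$
These maps are bounded and bilinear, and they satisfy (2.1).

Informally, $e\otimes a$ stands for the field $D^{-1/2}\sum_je_{ij}a_j$ with repeated uses of the data removed. The terms containing $\sqrt\gamma$ in (3.1) record that rows $i$ and $j$ have already been fitted to the entry $(i,j)$. They disappear as $\alpha\to\infty$.

Put $y=z\otimes z+\sigma w\in\mathcal E$ and $s_0^2=\gamma(1+\sigma^2)$, and suppose $s_0<1$. The map $Sx=\sqrt\gamma\,y\otimes x$ is $s_0$ times an isometry, and $\mathsf c(y,\cdot)=zz^*+S+S^*$. Hence
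$$u=\sqrt{1-s_0^2}\,\sum_{j\ge0}S^jz$$
is a unit eigenvector of $\mathsf c(y,\cdot)$, with eigenvalue $\theta=1+s_0^2$. Since $zz^*$ is positive and has rank one, $\mathsf c(y,\cdot)$ has norm at most $2s_0<\theta$ on $u^\perp$.

**Theorem 3.1 (Transfer).** *Suppose $\alpha>1+\sigma^2$. There is a random matrix $Q$ such that, with probability tending to one, $Q/\sqrt d$ is an orthonormal basis of the top $r$-dimensional eigenspace of $A$, and the following holds.*

*Fix a finite sequence of operations, each a linear combination, $\mathsf b$, $\mathsf c$ or $\operatorname{pol}$. Apply it to the fields $Z,y,Q$ and also to the vectors $z,y,u$. In the second case $\operatorname{pol}(x)$ means $x/|x|$, and we assume it is never applied to zero. Then any two resulting vertex fields $X,X'$ and their counterparts $x,x'$ satisfy*
$$\big\|X^\top X'/d-\langle x,x'\rangle I_r\big\|\to0\quad\text{in probability}.$$

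The proof is in Appendices A and B. By (2.1) and (2.2), it reduces our task to studying gradient descent on
$$F_\lambda(x)=\tfrac14|\mathsf b(x,x)-y|^2+\tfrac\lambda2|x|^2,\qquad x\in\mathcal V.$$

## 4 The Limiting Landscape

### 4.1 A decomposition into squares

For $x\in\mathcal V$ write $q=|x|^2$, $m=\langle x,z\rangle$ and $\beta=1-2\gamma q$. Put
$$G(x)=\sqrt\gamma\,(y-x\otimes x)\otimes x,\qquad\rho(x)=\hat x-G(x),$$
and let $\operatorname{sym}e=(e+e^\top)/2$.

**Lemma 4.1.** *For every $x\in\mathcal V$,*
$$F_\lambda(x)=\varphi_\lambda(q)+\frac\beta2|\rho|^2+\gamma\,|\operatorname{sym}(\rho x)|^2,\qquad
\varphi_\lambda(q)=\frac\beta4\big(\sigma^2+(1-q)^2\big)+\frac\lambda2q .$$

*Proof.* Let $e=y-x\otimes x$. It is symmetric, and $|e|^2=1+\sigma^2-2m^2+q^2$. Since $\hat xx=\rho x+\sqrt\gamma\,qe$, formula (3.1) gives
$$\mathsf b(x,x)-y=2\sqrt\gamma\operatorname{sym}(\rho x)-\beta e .$$
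Therefore
$$F_0(x)=\gamma|\operatorname{sym}(\rho x)|^2-\beta\sqrt\gamma\,\langle\rho x,e\rangle+\tfrac14\beta^2|e|^2 .$$
We eliminate the middle term using
$$q-m^2=|\hat x|^2=|\rho|^2+2\sqrt\gamma\,\langle\rho x,e\rangle+\gamma q|e|^2 .$$
The terms without $\rho$ add up to $\frac\beta4(|e|^2-2q+2m^2)=\varphi_0(q)$. ∎

Thus we can find a minimum by solving $\rho(x)=0$ and minimizing a function of the single variable $q$.

### 4.2 A path of stable minima

For the rest of this section, assume $\alpha>1+\sigma^2$ and $(\alpha,\sigma)\ne(2,0)$. On $[0,q_*]$ we have $\beta\ge\gamma\sqrt{(\alpha-2)^2+4\sigma^2}>0$. Define
$$s(q)^2=\frac{\gamma\,(\sigma^2+(1-q)^2)}{1-2\gamma q},\qquad
\lambda(q)=\gamma\big(\sigma^2+(1-q)^2\big)+(1-2\gamma q)(1-q).\tag{4.1}$$
Then $\varphi'_{\lambda(q)}(q)=0$ and $\varphi_\lambda''(q)=\beta/2+2\gamma(1-q)\ge c$. In particular, $\lambda(q)$ is decreasing.

The number $q_*$ is the smaller root of
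$$\alpha(1-q)=1+\sigma^2-q^2.\tag{4.2}$$
Rearranging shows that $s(q)^2\le1-q$ on $[0,q_*]$, with equality at $q_*$. So $s(q)^2+2\gamma q^2\le1-\beta q$. Since also $s(0)=s_0<1$, compactness gives
$$\tau(q)^2:=s(q)^2+2\gamma q^2\le1-c\qquad(0\le q\le q_*).\tag{4.3}$$

**Lemma 4.2.** *There is a continuous path of unit vectors $v_q$, $q\in[0,q_*]$, with $v_0=u$ and $\langle v_q,z\rangle=\sqrt{1-s(q)^2}$, such that $x_q=\sqrt q\,v_q$ satisfies $\rho(x_q)=0$.*

*Proof.* Put $a=\sqrt{1-s(q)^2}$. We solve
$$v=az+\sqrt\gamma\,(y-q\,v\otimes v)\otimes v .$$
This equation expresses the coefficient of each word through coefficients of words of smaller nesting depth. So it has a unique formal solution. Iterating the equation from $az$ produces the truncations of that solution by depth.

The squared norms of the truncations increase from $a^2$, and they follow the map
$$H(t)=a^2+\gamma t\,(1+\sigma^2-2qa^2+q^2t^2).$$
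This map is increasing and convex on $[a^2,1]$. By (4.1), $H(1)=1$ and $H'(1)=\tau(q)^2<1$. Hence the squared norms converge to $1$, and the formal solution is a unit vector.

Each coefficient is continuous in $q$ and the norm is constant, so the path is continuous in norm. ∎

**Lemma 4.3.** *For $0<q\le q_*$ we have $\nabla F_{\lambda(q)}(x_q)=0$. Moreover,*
$$cq\,I\preceq\nabla^2F_{\lambda(q)}(x)\preceq CI\quad\text{whenever }|x-x_q|\le c\sqrt q,$$
*with constants independent of $q$.*

*Proof.* Write $x=x_q$, and let $\rho'[h]$ and $G'[h]$ be derivatives at $x$ in direction $h$. By Lemma 4.1, the gradient vanishes and
$$\nabla^2F_{\lambda(q)}(x)[h,h]\ge4\varphi''(q)\langle x,h\rangle^2+\beta\,|\rho'[h]|^2.\tag{4.4}$$

First let $h\perp x$, and put $\xi=\rho'[h]=\hat h-G'[h]$. The two terms of
$$G'[h]=\sqrt\gamma\,\big[(y-x\otimes x)\otimes h-(h\otimes x+x\otimes h)\otimes x\big]$$
are orthogonal, and $\gamma|y-x\otimes x|^2=s(q)^2$. So $|G'[h]|=\tau(q)|h|$.

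Differentiating $|G|^2=\gamma q(1+\sigma^2-2m^2+q^2)$ gives $\langle G,G'[h]\rangle=-2\gamma qm\langle z,h\rangle$. Since $\hat x=G(x)$,
$$0=\langle x,h\rangle=\beta m\langle z,h\rangle+\langle\hat x,\xi\rangle .$$
Here $m\ge c\sqrt q$ and $|\hat x|\le\sqrt q$, so $|\langle z,h\rangle|\le C|\xi|$. Now $h=\langle z,h\rangle z+G'[h]+\xi$, and (4.3) gives $|h|\le C|\xi|$.

For general $h$, splitting off the component along $x$ gives
$$|h|^2\le C\big(|\rho'[h]|^2+\langle x,h\rangle^2/q\big).$$
With (4.4), this proves the lower bound at $x_q$. Finally, $F_\lambda$ is an even quartic with bounded coefficients. Near $x_q$ its Hessian is therefore $O(1)$ and its third derivative is $O(\sqrt q)$. This extends the bounds to the stated ball. ∎

### 4.3 Following the path

Fix $\eta,\delta>0$ and integers $J,T$, and put $q_j=(1-\delta)^{J-j}q_*$. We consider two algorithms.

**Gradient descent with weight decay.** Let $U$ consist of the top $r$ unit eigenvectors of $A$. Start at $X=\sqrt{q_1d}\,U$. For $j=1,\dots,J$, make $T$ steps
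$$X\leftarrow X-\eta\nabla f_{\lambda(q_j)}(X).$$

**Projected gradient descent from a random start.** Let $V$ be $\operatorname{pol}$ of an independent Gaussian matrix. Apply
$$V\leftarrow\operatorname{pol}\Big(V+\frac\eta DP_\Omega(Y-qVV^\top)V\Big)$$
$\lceil\log^2d\rceil$ times with $q=0$, and then $T$ times with each of $q_1,\dots,q_J$. Output $X=\sqrt{q_*}\,V$. For $q>0$, this update is projected gradient descent for $f_0$ on $\{X:X^\top X=qdI\}$.

**Theorem 4.4.** *Let $\alpha>1+\sigma^2$ and $(\alpha,\sigma)\neq(2,0)$. There is $\delta_0>0$ such that, whenever $\eta,\delta,q_1\le\delta_0$, the following holds for some constant $C$. Fix $\varepsilon\in(0,1/2)$ and $T\ge C\log(1/\varepsilon)$. With probability tending to one, the output of either algorithm satisfies*
$$\big|\operatorname{err}(XX^\top)-(1-q_*^2)\big|\le\varepsilon,\qquad
\min_{O^\top O=I}\frac{\|XO-Z\|_F^2}{dr}\le1-q_*+\varepsilon .$$

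*Proof.* Both algorithms commute with right multiplication by an orthogonal matrix. So we may assume that the first starts at $\sqrt{q_1}\,Q$. Its counterpart in $\mathcal V$ starts at $\sqrt{q_1}\,u$.

For small $\eta$, Lemma 4.3 shows that a gradient step for $F_{\lambda(q_j)}$ contracts the ball of radius $c\sqrt{q_j}$ towards its center $x_{q_j}$. The path $v_q$ is uniformly continuous. So for small $\delta_0$, the starting point lies in the first ball, and each center lies in the interior of the next ball. For large $T$, the final point $x$ therefore satisfies $|x-x_{q_*}|\le Ce^{-cT}$.

We have $|x_{q_*}|^2=\langle x_{q_*},z\rangle=q_*$. Also,
$$\operatorname{err}(XX^\top)=\frac{\|X^\top X\|_F^2-2\|X^\top Z\|_F^2+\|Z^\top Z\|_F^2}{d^2r}.$$
By Theorem 3.1, this converges to $|x|^4-2\langle x,z\rangle^2+1$, and $\|X-Z\|_F^2/(dr)$ converges to $|x-z|^2$. At $x=x_{q_*}$ these values are $1-q_*^2$ and $1-q_*$. This proves both claims for the first algorithm.

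For the second, the counterpart of one step is a map $\Psi_q(v)$ that fixes $v_q$ and is smooth in $(q,v)$ near the path. For $q>0$, write $\lambda=\lambda(q)$ and note that
$$x-\eta\nabla F_0(x)=(1+\eta\lambda)\Big(x-\frac\eta{1+\eta\lambda}\nabla F_\lambda(x)\Big).$$
So the derivative of $\Psi_q$ at $v_q$ is $I-\frac\eta{1+\eta\lambda}\nabla^2F_\lambda(x_q)$, followed by the projection onto $v_q^\perp$. Its norm is less than one. The same holds at $q=0$, because $\theta>2s_0$. By compactness, the maps $\Psi_q$ contract balls of a common radius around $v_q$. The previous argument now applies to the steps with $q>0$, started from $Q$.

The initial steps are subspace iteration with $I+\eta A$. By Lemma B.3, this matrix has a constant gap after its $r$-th eigenvalue. With probability tending to one, the tangent of the largest angle between a Gaussian start and the top eigenspace is at most $d^2$. After these steps, $V$ is therefore within $e^{-c\log^2d}$ of $QO$ for some orthogonal $O$. The remaining bounded number of steps amplifies this difference by at most $d^{O(1)}$. ∎

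## 5 No Estimator Does Better

Theorem 4.4 limits the information that each new entry can add. It also shows that many entries together carry a large amount of information about $Z$. These two bounds match, which leaves no room for a better estimator.

*Proof of Theorem 1.2.* Fix $\sigma>0$ and regard $q_*$ as a function of $\alpha$. Let $R_d(\alpha)$ be the optimal risk. Replace the output in Theorem 4.4 by zero when $\|X\|>2\sqrt d$. Its errors are then uniformly integrable, so $\limsup R_d\le1-q_*^2$. When $q_*=0$, the zero estimate gives this bound.

Let $v_d(\alpha)$ be the least mean squared error for estimating $M_{12}/\sqrt r$ from the observations other than the pair $\{1,2\}$. It is nonincreasing in $\alpha$, and $R_d\ge(1-p)(1-1/d)v_d$. Take any subsequence along which $v_d$ converges pointwise, to $v$ say. Then $v\le1-q_*^2$. By Helly's selection theorem, it suffices to prove equality.

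Let $I_d(\alpha)$ be the mutual information between $Z$ and the data. Its derivative in $p$ is $\binom d2$ times the conditional information in one further entry. Gaussians maximize entropy at a given variance, so that information is at most $\frac12\log(1+v_d/\sigma^2)$. Hence
$$\frac{2I_d(\alpha)}{dr}\le\frac12\int_0^\alpha\log\Big(1+\frac{v_d(t)}{\sigma^2}\Big)\,dt.\tag{5.1}$$

For a lower bound, round the rotation $O$ in Theorem 4.4 to an $\varepsilon$-net in spectral norm. The net has at most $(C/\varepsilon)^{r^2}$ elements, so revealing the rounded rotation adds $o(dr)$ information. With it, $Z$ can be estimated with mean squared error $1-q_*+O(\varepsilon)$ per entry. The Gaussian rate-distortion bound gives
$$\liminf\frac{2I_d(\alpha)}{dr}\ge-\log(1-q_*).\tag{5.2}$$

Now put
$$i(\alpha)=\frac\alpha2\log\Big(1+\frac{1-q_*^2}{\sigma^2}\Big)-\log(1-q_*)-q_* .$$
By (4.2), the partial derivative of this expression in $q_*$ vanishes. Therefore
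$$i(\alpha)=\frac12\int_0^\alpha\log\Big(1+\frac{1-q_*(t)^2}{\sigma^2}\Big)\,dt .$$
Combining this with (5.1) and (5.2) gives
$$\frac12\int_0^\alpha\log\frac{\sigma^2+1-q_*(t)^2}{\sigma^2+v(t)}\,dt\le\frac\alpha2\log\Big(1+\frac{1-q_*^2}{\sigma^2}\Big)-q_* .$$
As $\alpha\to\infty$, we have $q_*\to1$ and $\alpha(1-q_*)\to\sigma^2$. So the right side tends to zero. The integrand is nonnegative, and thus $v=1-q_*^2$ almost everywhere. Since $v$ is monotone and $q_*$ is continuous, equality holds for every $\alpha>0$. ∎

## 6 Conclusions

For Gaussian factors of growing rank, the usual factorized objective extracts all the accuracy that the data allow, provided the weight decay is lowered gradually. Several questions remain. Can the unprojected method dispense with the spectral start? Is column-dependent weight decay optimal when $M$ has very unequal eigenvalues? Does Lemma 4.1 have an analogue for other losses, such as those used for one-bit observations?

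## References

[1] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

[2] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

[3] C. Bordenave, S. Coste, R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Found. Comput. Math.*, 2023.

[4] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[5] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[6] J. Chen, X. Li. Model-free nonconvex matrix completion. *JMLR*, 2019.

[7] R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator. *Inf. Inference*, 2012.

[8] Y. Chen, J. Fan, C. Ma, Y. Yan. Inference and uncertainty quantification for noisy matrix completion. *PNAS*, 2019.

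[9] Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 2017.

[10] D. Donoho, M. Gavish, A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS*, 2013.

[11] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems. *ICML*, 2017.

[12] R. Ge, J. D. Lee, T. Ma. Matrix completion has no spurious local minimum. *NIPS*, 2016.

[13] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[14] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.

[15] C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. Preprint, 2024.

[16] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, L. Zdeborová. Phase transitions and sample complexity in Bayes-optimal matrix factorization. *IEEE Trans. Inf. Theory*, 2016.

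[17] P. J. Kamali, P. Urbani. Stochastic gradient descent outperforms gradient descent in recovering a high-dimensional signal in a glassy energy landscape. Preprint, 2023.

[18] R. Keshavan, A. Montanari, S. Oh. Matrix completion from a few entries. *IEEE Trans. Inf. Theory*, 2010.

[19] R. Latała, R. van Handel, P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*, 2018.

[20] M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields*, 2019.

[21] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.

[22] R. Mazumder, T. Hastie, R. Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. *JMLR*, 2010.

[23] M. Mondelli, R. Venkataramanan. Approximate message passing with spectral initialization for generalized linear models. *AISTATS*, 2021.

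[24] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[25] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

## A Expansion in Trees

A *term* is a field built from $Z$ and $w$ using $\mathsf b$ and $\mathsf c$. Its *size* is the number of operations. Its *limit* is the vector built in the same way from $z$ and $w$. In this appendix, $\Lambda$ denotes a bound of the form $(Cn)^{Cn}$.

**Lemma A.1.** *Let $X,X'$ be vertex terms of size at most $n$, where $1\le n\le r^{1/4}$. Let $x,x'$ be their limits. Then*
$$\mathbb E\big(\langle X,X'\rangle-\langle x,x'\rangle\big)^2\le\Lambda\,(r^{-1/2}+r/d).$$

### A.1 Diagrams

Terms and words follow the same grammar. To each we attach a rooted tree with a family of paths, called *strands*. A vertex word also has one *half-strand*, which starts at its root.

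- The diagram of $z$ is a root vertex with a half-strand of length zero.
- The diagram of $w$ is a root edge. This edge *owns* a noise strand consisting of the edge alone.
- For an edge word $a\otimes b$, take a root edge $(i,j)$ and attach the diagrams of $a$ and $b$ at $i$ and $j$. The two half-strands and the root edge form a strand, which the root edge owns.
- For a vertex word $e\otimes a$, take the diagram of $e$, with root edge $(i,j)$, and attach the diagram of $a$ at $j$. The new root is the vertex $i$. The half-strand is $(i,j)$ followed by the half-strand of $a$.

Call the half-strand, or the strand owned by the root edge, the *root path*. Induction gives the following property.

**(T)** Each edge owns one strand and lies on it. Each non-root edge lies on exactly one other strand or half-strand. Every strand is reached from the root path by repeatedly passing from a path to the strands owned by its edges.

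Write $w_{ij}=r^{-1/2}\sum_{c=1}^rw_{ij,c}$ with independent standard Gaussians. Map a diagram into $\Omega$, and give each strand a color $c\in[r]$. A noise strand carries the factor $w_{ij,c}$. Any other strand carries a factor $Z_{v,c}$ at each end $v$. The half-strand carries one such factor at its far end, and its color is the column index of the field.

A term with $n_E$ non-root edges and $n_S$ strands equals $\gamma^{n_E/2}$ times
$$D^{-n_E/2}\,r^{-n_S/2}\sum_{\text{homomorphisms}}\ \sum_{\text{colorings}}\ \prod\text{factors},\tag{A.1}$$
where the image of the root is fixed.

We evaluate expectations by Wick's formula. It *contracts* equal factors in pairs and so joins strands into *loops*. Each loop contributes a free color, hence a factor $r$.

### A.2 Reduction to a regular tree

Let $j\in\{1,2\}$. Glue the roots of $X$ and $X'$ and join their half-strands. Then $\langle X,X'\rangle^j$ is a sum over homomorphisms of a forest with $j$ components, $n_E$ edges and $n_E+j$ strands. Its prefactor is $D^{-n_E}(dr)^{-j}$.

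There are at most $\Lambda$ ways to choose which vertices coincide and which factors are contracted. Fix one. Suppose it has $L$ loops, and the image graph has $v$ vertices, $m$ edges and $j'$ components.

Orient the strands. By (T), the incidence matrix between edges and owned strands is triangular with nonzero diagonal. So the strands span the edge space of the forest. The linear map sending a strand to its boundary in the image graph therefore has rank $v-j'$. Each loop gives a vector in the kernel of this map, and these vectors have disjoint supports. Thus
$$L\le n_E+j-v+j'.$$
The contribution to the expectation is at most
$$C^nd^{\,v-j}p^mr^{L-n_E-j}\le C^n\,(r/d)^{m-v+j'}\,d^{\,j'-j}.$$

Up to an error $\Lambda r/d$, only images that are forests with $j$ components contribute. For $j=2$ these contributions factor, so the variance is at most $\Lambda r/d$. For $j=1$ they agree, up to $\Lambda/r$, with the expectation computed on the infinite $D$-regular tree. Rounding $D$ to an integer costs no more than this.

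We now work on that tree, with inner products $\mathbb E[X_{i,1}X'_{i,1}]$ and $\mathbb E[e_{ij}e'_{ij}]$. By symmetry, (2.1) still holds.

### A.3 The product rules

For a word $a$, define $\Phi a$ by (A.1) with two changes. We sum only over injective homomorphisms, and we replace each product by its Wick product. In a product of Wick products, only contractions between different products occur. Extend $\Phi$ linearly.

**Claim A.2.** *For words of size at most $n$:*

1. *$\langle\Phi a,\Phi a'\rangle=\mathbf 1_{a=a'}+O(\Lambda/r)$ when $a,a'$ have the same type.*
2. *Both $\mathsf b(\Phi a,\Phi b)-\Phi\mathsf b(a,b)$ and $\mathsf c(\Phi e,\Phi a)-\Phi\mathsf c(e,a)$ have norm at most $\Lambda r^{-1/2}$.*

*Proof.* Call two strands *paired* if they form a loop of length two. On a tree, paired strands occupy the same path.

We repeatedly use the following consequence of (T), which we call *propagation*. Suppose two subwords, one from each operand, have root paths that coincide. Suppose also that all further strands through their common edges are paired. Each operand has only one further strand through such an edge, namely the one it owns. These two strands must be paired with each other. By induction, the subwords and their embeddings are equal.

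*Part 1.* Every non-root edge has a factor on it or beyond it, as seen from the root. A full contraction therefore forces the two images to coincide. The number of loops is then at most $n_S$, with equality only if every strand is paired. In that case propagation gives $a=a'$, and the contribution is $1+O(n^2/r)$. All other contractions lose a factor $r$.

*Part 2.* Split the product according to its *pattern*, which records how the embedded trees overlap and which factors are contracted. There are at most $\Lambda$ patterns. Let $(i,j)$ be the edge at which the operation acts. Let $n_E,n_S$ refer to the combined diagram, $a\otimes b$ or $e\otimes a$.

Call a non-root edge of the image *free* if no uncontracted factor lies on it or beyond it. Suppose there are $f$ free edges and $h$ other non-root edges. Suppose the contractions form $L$ loops and $o$ open chains of strands, counting an uncontracted strand as a chain of length one. In the case of $\mathsf c$, suppose $t$ further strands are chained to the half-strand.

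Summing over free edges and loop colors does not change the remaining Wick monomial. That monomial determines the other edges and colors, up to $\Lambda$ choices. Distinct Wick monomials are orthogonal. So the pattern has norm at most
$$\Lambda\,r^{f+h/2+L+o/2-(n_E+n_S)/2}=\Lambda\,r^{-(\delta_E+\delta_S)/2},$$
where $\delta_E=n_E-2f-h$ and $\delta_S=n_S-2L-o$.

These deficits are sums of local contributions.

- An image edge contributes the number of non-root diagram edges mapped to it, minus $2$ if it is free, or minus $1$ if it is any other non-root edge.
- A loop contributes its length minus $2$.
- An open chain contributes its length minus $1$.
- The chain at the half-strand contributes $t$.

A free edge other than $(i,j)$ has a contracted factor on it or beyond it, so both operands use it. Hence only two negative contributions are possible. Each equals $-1$ and is compensated elsewhere.

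- **(E1)** In $\mathsf b$, the half-strands of $a$ and $b$ are contracted with each other, forming a loop of length one. Then one of them crosses the root edge, which contributes $+1$.
- **(E2)** In $\mathsf c$, the edge $(i,j)$ is free and $a$ does not use it. Then the end of the half-strand of $a$ is contracted, so $t\ge1$.

Thus $\delta_E+\delta_S\ge0$, and it remains to list the patterns with equality. In these, apart from the exceptions just described, every edge used twice is free and every strand with a contracted factor is paired. In particular, all other strands through a free edge are paired. When two subwords match completely, their sums cancel their normalizations up to a factor $1+O(n^2/r)$.

*Equality for $\mathsf b$.* Without (E1), neither operand uses the root edge. They are then disjoint, and we get $\Phi(a\otimes b)$.

With (E1), suppose $a=e\otimes a'$ crosses the root edge. The half-strands of $a'$ and $b$ coincide, so $a'=b$ by propagation. What remains is $\Phi e$, with coefficient $r^{-1/2}D^{-1/2}r=\sqrt\gamma$. The symmetric case gives the transposed term. This is (3.1).

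*Equality for $\mathsf c$.* With (E2), the root strand of $e$ has a contracted factor but cannot be paired. It must be the one strand chained to the half-strand. So $e=a_1\otimes a_2$, and propagation gives $a_2=a$. What remains is $\Phi a_1$, with coefficient $(\sqrt r/D)\,D\,r^{-1/2}=1$.

Without (E2), we have $t=0$. If no edge is used twice, there are no contractions, and we get $\sqrt\gamma\,\Phi(e\otimes a)$.

Otherwise some edge of $e$ is used twice, and so it is free. The strands of $e$ through it are paired, so their edges are also used twice. By (T), this spreads to all of $e$, including $(i,j)$. Since $(i,j)$ is then free, the uncontracted half-strand of $a$ must cross it from $j$ to $i$. Thus $a=e'\otimes a'$, and propagation gives $e'=e^\top$. What remains is $\Phi a'$, with coefficient $(\sqrt r/D)\,D\,D^{-1/2}=\sqrt\gamma$. This is (3.2). ∎

*Proof of Lemma A.1.* In $\langle X,X'\rangle$, write the inputs as $\Phi z$ and $\Phi w$. Remove the operations one at a time using part 2 of the claim, and finish with part 1. At most $C^n$ expressions arise, and the main terms add up to $\langle x,x'\rangle$.

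By (2.1), each replacement error is the inner product of an error from part 2 with a term whose inputs are fields $\Phi a$. All summands in Wick's formula are nonnegative. So the norm of that term only increases if we replace each $\Phi a$ by the unrestricted sum (A.1). By Section A.2, it is then at most $\Lambda$. Cauchy–Schwarz bounds the total error by $\Lambda r^{-1/2}$. Together with Section A.2, this proves the lemma. ∎

## B Handling the Spectral Start

The matrix $Q$ is not a term. We approximate it by a combination of terms and show that the approximation survives each operation.

Put $k=\lceil(\log\log d)^{3/2}\rceil$. Every power of $\log d$ is $e^{o(k)}$, while $r$ and $d/r$ are at least $\exp(ck^{4/3})$. An event is *overwhelming* if, for every fixed $b$, it fails with probability at most $\exp(-\log^bd)$ for large $d$. Write $\xi\prec a$ if, for all fixed $\varepsilon,b>0$ and large $d$,
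$$\|\xi\|_{L^\ell}\le e^{\varepsilon k}a\qquad\text{with }\ell=\log^bd .$$
All variables to which we apply this notation have crude $L^\ell$ bounds $d^{O(k)}$. So it suffices to verify $\xi\le e^{\varepsilon k}a$ on an overwhelming event.

For vertex and edge fields, define
$$[X]=r^{-1/2}\max_i\|X_{\partial i}\|,\qquad[e]=r^{-1/2}\|e\|.$$
Estimating row by row gives
$$\begin{aligned}\|\mathsf b(X,X')\|_F&\le\min\big([X]\|X'\|_F,\ \|X\|_F[X']\big),\\
\|\mathsf c(e,X)\|_F&\le\gamma\min\big([e]\|X\|_F,\ \|e\|_F[X]\big).\end{aligned}\tag{B.1}$$

**Lemma B.1.** *Let $W=A-ZZ^\top/d$. Fix $\omega>2s_0$ and $\varepsilon>0$. On an overwhelming event, $\|W\|\le\omega$ and $[W^lZ]\le e^{\varepsilon k}\omega^l$ for all $l\ge0$.*

*Proof.* Fix $2s_0<\omega_0<\omega_1<\omega$, and put $K=e^{\varepsilon k/10}$. Condition on $Z$. Overwhelmingly, $\|Z\|\le2\sqrt d$, all $|Z_i|\le2\sqrt r$, and $|M_{ij}|\le K\sqrt r$ for $i\neq j$.

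The off-diagonal entries of $W$ are independent and centered. Their variances are at most $CK^2/d$, and overwhelmingly they sum to at most $s_0^2+o(1)$ in each row. The diagonal is $O(r/d)$. After truncating $w$ symmetrically at $K$, Theorem 2.3 shows that $\|W\|\le\omega_0$ is overwhelming.

Let $S,J$ be disjoint index sets with $|S|\le3D$, and let $V$ be a fixed matrix with $r$ columns. For $\ell=\log^bd$ with $b\ge2$, Theorem 2.2 gives
$$\big\|\|W_{SJ}V\|\big\|_{L^\ell}\le K^2\Big(\sqrt{r/d}\,\|V\|+r^{-1/2}\max_j|V_j|\Big).\tag{B.2}$$
Put $I=S\cup J$. Decomposing a walk at its last visit to $S$ gives
$$(W_{II}^lZ_I)_S=(W_{II}^l)_{SS}Z_S+\sum_{j<l}(W_{II}^j)_{SS}\,W_{SJ}\,W_{JJ}^{l-1-j}Z_J.\tag{B.3}$$
The block $W_{SJ}$ is independent of $W_{JJ}$, and $\|W_{JJ}\|\le\|W_{II}\|$.

Define
$$a_l=\max_I\Big\|\mathbf 1_{\{\|W_{II}\|\le\omega_0\}}\max_i|(W_{II}^lZ_I)_i|\Big\|_{L^\ell}.$$
Apply (B.2) and (B.3) with $|S|=1$. The maximum over $i$ costs a factor $d^{1/\ell}\le C$, so
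$$a_l\le CK^2\sqrt r\,(l+1)\,\omega_0^l+CK^2r^{-1/2}\sum_{j<l}\omega_0^j\,a_{l-1-j}.$$
Since $K^2r^{-1/2}\to0$, induction gives $a_l\le CK^2\sqrt r\,\omega_1^l$.

Now condition also on $\partial i$, and take $S=\{i\}\cup\partial i$ and $I=[d]$. Overwhelmingly, $|S|\le3D$ and $\|Z_S\|\le C\sqrt r$. Row $i$ of $W_{SJ}$ is $-Z_iZ_J^\top/d$, which has norm $O(\sqrt{r/d})$. The other rows obey (B.2). So (B.3) shows that, on $\{\|W\|\le\omega_0\}$, the $L^\ell$ norm of $\|(W^lZ)_S\|$ is at most $CK^2\sqrt r\,\omega_1^l$. Markov's inequality and a union bound over $i$ and $l$ finish the proof. ∎

From now on we condition on $\Omega$. By Markov's inequality and a diagonal argument, we may discard graphs of total probability $o(1)$ and assume the following.

- All degrees are at most $2D$.
- Lemma B.1 holds conditionally.
- For all vertex terms of size at most $k^{1.1}$,
$$\big|\mathbb E\langle X,X'\rangle-\langle x,x'\rangle\big|\le\exp(-k^{1.1}).\tag{B.4}$$

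The last item follows from Lemma A.1 and a union bound over $\exp(O(k^{1.1}))$ pairs of terms.

Call a field *tame* if it is a smooth function of $(Z,w)$ whose Jacobian has norm $\prec1$, with respect to unnormalized Euclidean norms, and if it respects two symmetries:

- Negating $Z_i$ and all $w_{ij}$ negates row $i$ of a vertex field, and row and column $i$ of an edge field.
- Replacing $Z$ by $ZO$, with $O$ orthogonal, multiplies a vertex field by $O$ and fixes an edge field.

The fields $Z$ and $w$ are tame. Below we replace $\operatorname{pol}(X)$ by $\sqrt d\,h(X/\sqrt d)$. Here $h$ is a smooth, odd, compactly supported function applied to singular values, equal to $1$ on a suitable interval $[c,1/c]$. This map is $O(1)$-Lipschitz in Frobenius norm. The estimates below show that it overwhelmingly agrees with $\operatorname{pol}$ wherever we use it.

**Lemma B.2.** *Tame fields satisfy $[X]\prec1$, $[e]\prec1$, $\|X\|\prec\sqrt d$, and*
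$$\big\|X^\top X'/d-\mathbb E\langle X,X'\rangle\,I_r\big\|\prec\sqrt{r/d}.\tag{B.5}$$
*Fixed linear combinations, $\mathsf b$, $\mathsf c$ and $\operatorname{pol}$ preserve tameness.*

*Proof.* Tame fields are centered, by the sign symmetry. The first three bounds hold for fields with independent standard Gaussian entries, by Theorem 2.2. So they hold for tame fields by (2.3). The product rule and (B.1) then give the closure properties.

By the rotation symmetry, the mean of $X^\top X'/d$ is a multiple of $I_r$. Its Jacobian has norm $\prec d^{-1/2}$. So (2.3), with the spectral norm on $r\times r$ matrices, gives (B.5). ∎

Put $X^{(l)}=\theta^{-l}A^lZ/\sqrt{1-s_0^2}$. This is a combination of terms. By the spectral gap in Section 3, its limit is within $Ce^{-cl}$ of $u$.

**Lemma B.3.** *Suppose $s_0<1$, and fix $\varepsilon>0$. Overwhelmingly, $A$ has $r$ eigenvalues within $\varepsilon$ of $\theta$, and the others have absolute value at most $2s_0+\varepsilon$. The field $X^{(k)}$ is tame. There is a tame field $Q$ such that, overwhelmingly, $Q/\sqrt d$ is an orthonormal basis of the top eigenspace and*
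$$\|Q-X^{(k)}\|\le e^{-ck}\sqrt d .$$

*Proof.* For fixed $l$, both $X^{(l)}$ and $(A-\theta)X^{(l)}$ are tame. By (B.4) and (B.5), overwhelmingly
$$\big\|X^{(l)\top}X^{(l)}/d-I\big\|\le Ce^{-cl},\qquad\big\|(A-\theta)X^{(l)}\big\|\le Ce^{-cl}\sqrt d.\tag{B.6}$$
Taking $l$ large gives at least $r$ eigenvalues near $\theta$. Since $A-W$ is positive semidefinite of rank $r$, all other eigenvalues lie in $[-\|W\|,\|W\|]$.

Write $AU=U\Theta$ for the top eigenvectors. Expanding $A=W+ZZ^\top/d$ gives
$$A^lZ=W^lZ+\sum_{j<l}W^jZ\,\frac{Z^\top A^{l-1-j}Z}d,\qquad
U=\sum_{j\ge0}W^jZ\,\frac{Z^\top U}d\,\Theta^{-j-1}.$$
By Lemma B.1, $\max_{l\le k}\theta^{-l}[A^lZ]\prec1$ and $[\sqrt d\,U]\prec1$.

Let a dot denote the derivative in a unit direction of $(Z,w)$. The derivative of $A^kZ$ is
$$A^k\dot Z+\sum_{l<k}A^{k-1-l}\,\mathsf c(\dot y,A^lZ).$$
So $X^{(k)}$ is tame by (B.1). It is a combination of terms of size $O(k)$, whose coefficients have absolute sum $e^{O(k)}$. Hence (B.4) and (B.5) give (B.6) for $l=k$ as well.

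Choose a smooth compactly supported function $\chi$ that equals $1$ near $\theta$ and $0$ near $[-2s_0,2s_0]$. Set $Q=\operatorname{pol}(\chi(A)X^{(k)})$. Overwhelmingly $\chi(A)=UU^\top$, and then (B.6) gives the claimed approximation.

On the same event, first-order perturbation theory bounds the Frobenius norm of the derivative of $\chi(A)$ by
$$C\|\dot AU\|_F\le C\|\dot y\|_F\,[U]\prec d^{-1/2}.$$
Since $\|X^{(k)}\|\prec\sqrt d$, the field $Q$ is tame. ∎

*Proof of Theorem 3.1.* Run a companion computation with $X^{(k)}$ in place of $Q$. In it, replace each $\operatorname{pol}$ by division by the constant $|x|$, where $x$ is the counterpart of its argument. By Lemmas B.2 and B.3, all fields in both computations are tame.

Each companion field $X^\circ$ is a combination of terms of size $O(k)$, whose coefficients have absolute sum $e^{O(k)}$. Its limit is within $e^{-ck}$ of the counterpart $x$, because (3.1) and (3.2) are bounded.

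We claim that every field satisfies $\|X-X^\circ\|_F\prec e^{-ck}\sqrt{dr}$. For vertex fields that satisfy this bound, (B.4) and (B.5) give
$$\big\|X^\top X'/d-\langle x,x'\rangle I_r\big\|\prec e^{-ck}.\tag{B.7}$$
The claim holds for the inputs by Lemma B.3. It is preserved by linear combinations, and by $\mathsf b$ and $\mathsf c$ because of (B.1) and Lemma B.2. It is preserved by $\operatorname{pol}$, because (B.7) applied to the argument gives
$$\big\|\operatorname{pol}(X)-X/|x|\big\|\prec e^{-ck}\sqrt d .$$
By induction, (B.7) holds for all vertex fields in the computation. ∎
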